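# The Exact Finite-Sample Semiparametric CRB and Slepian-Bangs Formula for Complex Elliptically Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Semiparametric Cramér-Rao Bound (SCRB) for Complex Elliptically Symmetric (CES) data accounts for the unknown density generator only to first order. This paper replaces it with the exact finite-sample bound. In the first part, we consider $L$ independent snapshots with a common scatter matrix and possibly different means. We find the smallest Mean Square Error (MSE) matrix among estimators that are locally unbiased whatever the generator, together with the estimator attaining it. The result has the Slepian-Bangs structure, but each factor $1/(LJ)$, where $J$ is a radial Fisher information, becomes $E\{1/(\Lambda_1+\dots+\Lambda_L)\}$. The $\Lambda_l$ are i.i.d. with mean $J$, and their law is a spectral measure of a Sturm-Liouville operator. No smoothness or moment condition is needed. In the second part, we show that the new bound is strictly above the SCRB for every $L$, apart from explicit exceptions. For the mean vector, we show that exactly unbiased estimators attain it to second order. Constrained generators, compound-Gaussian data and Direction of Arrival (DOA) estimation are also covered.

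## I. Introduction

CES distributions are a standard model for heavy-tailed data in radar, sonar and array processing [2]. A CES law is specified by a mean vector, a scatter matrix and a density generator. The generator is rarely known, so a performance bound should treat it as an infinite-dimensional nuisance parameter.

For a known generator, the Slepian-Bangs formula was extended to elliptical data in [3]. Fortunati, Gini, Greco, Zoubir and Rangaswamy [1] applied the tangent space theory of [4] to an unknown generator. They obtained the SCRB, a Semiparametric Slepian-Bangs (SSB) formula and a semiparametric stochastic CRB for DOA estimation. They left open the case of independent snapshots with different means. Related asymptotic results are known for the shape matrix [5], [6], [7] and for elliptical regression [10]. More recently, the SSB formula has been refined for generators with a normalized second moment [8], and shown to be unchanged on the compound-Gaussian subclass [9].

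All these bounds use only the first derivative of an estimator's bias with respect to the generator. An estimator that stays unbiased when the generator changes satisfies many more constraints. The aim of this paper is to use all of them. They can be solved exactly, and the outcome is the substitution

$$
\frac{1}{E\{\Lambda_1+\dots+\Lambda_L\}}\quad\longrightarrow\quad E\left\{\frac{1}{\Lambda_1+\dots+\Lambda_L}\right\}
$$

in the SSB formula. The SCRB is thus what remains of the exact bound after Jensen's inequality. The exact bound (Theorem III.1) covers the multiple-snapshot case left open in [1], and stays positive when the Fisher information is infinite. Section IV compares it with the SCRB, and Section V treats the models of [8] and [9]. Sections VI and VII give applications and closed-form examples.

The word "exact" has the same meaning as for the classical CRB: the bound is attained by a locally unbiased estimator, which depends on the true parameters. We do not claim that it equals the Barankin bound for globally unbiased estimators. Theorem IV.2 shows that the two agree to second order in the location problem.

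Several ingredients are classical. The duality between minimum variance and unbiasedness constraints is due to Barankin [11] and Stein [12], and the polarization of product measures goes back to Halmos [13]. Unbiasedness for every value of a nuisance parameter is also the idea behind the Miller-Chang bound [14]. A wave operator was used to optimize Bayesian CRBs in [15], and curvature terms of order $L^{-2}$ are familiar from [16]. To our knowledge, the spectral formula and its consequences are new.

*Notation:* Boldface indicates vectors and matrices. The symbols $\#$, $\odot$ and $\succeq$ denote the pseudo-inverse, the Hadamard product and the Loewner order. The true parameters are $(\boldsymbol\theta_0,h_0)$, with pdf $p_0$ and expectation $E_0$. The derivative at $\boldsymbol\theta_0$ along $\mathbf v$ is $\partial_{\mathbf v}$. We write $m^{\otimes L}(q_1,\dots,q_L)=\prod_l m(q_l)$ and $\partial_l=\partial/\partial q_l$. The letter $C$ denotes a positive constant that may change between occurrences.

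## II. A brief recap on CES distributions and on the SSB formula

Let $d\rho(q)=\pi^N\Gamma(N)^{-1}q^{N-1}dq$ on $(0,\infty)$. A density generator is a function $h\ge0$ with $\int h\,d\rho=1$. We observe independent snapshots

$$
\mathbf z_l\sim CES_N(\boldsymbol\mu_l(\boldsymbol\theta),\boldsymbol\Sigma(\boldsymbol\theta),h),\qquad l=1,\dots,L.
$$

Here $\boldsymbol\theta$ ranges over an open subset of $\mathbb R^d$, the maps $\boldsymbol\mu_l$ and $\boldsymbol\Sigma$ are $C^1$, and $\boldsymbol\Sigma$ is positive definite. The quantity of interest is a real vector $\boldsymbol\gamma(\boldsymbol\theta)$ with Jacobian $\mathbf G$ at $\boldsymbol\theta_0$.

Put $Q_l(\boldsymbol\theta)=(\mathbf z_l-\boldsymbol\mu_l)^H\boldsymbol\Sigma^{-1}(\mathbf z_l-\boldsymbol\mu_l)$. For a function $M$ on $(0,\infty)^L$, define

$$
p_{\boldsymbol\theta,M}=|\boldsymbol\Sigma(\boldsymbol\theta)|^{-L}M(Q_1(\boldsymbol\theta),\dots,Q_L(\boldsymbol\theta)),\qquad \ell(M)=\int M\,d\rho^{\otimes L}. \tag{1}
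$$

The joint pdf corresponds to $M=h^{\otimes L}$. Under $p_0$ we have $\mathbf z_l=\boldsymbol\mu_l(\boldsymbol\theta_0)+\sqrt{Q_l}\,\boldsymbol\Sigma_0^{1/2}\mathbf u_l$. Each $Q_l$ has law $h_0\,d\rho$, each $\mathbf u_l$ is uniform on the complex unit sphere, and all these variables are independent [2].

Our only standing assumption on the true generator is that **$h_0$ and $1/h_0$ are bounded on compact subsets of $(0,\infty)$.**

For $\mathbf v\in\mathbb R^d$, let

$$
\mathbf b_l(\mathbf v)=\boldsymbol\Sigma_0^{-1/2}\partial_{\mathbf v}\boldsymbol\mu_l,\qquad \mathbf P(\mathbf v)=\boldsymbol\Sigma_0^{-1/2}(\partial_{\mathbf v}\boldsymbol\Sigma)\boldsymbol\Sigma_0^{-1/2},\qquad \mathring{\mathbf P}=\mathbf P-N^{-1}\mathrm{tr}(\mathbf P)\mathbf I_N .
$$

Define two positive semidefinite matrices by

$$
\mathbf v^T\mathbf F_\mu\mathbf v'=\frac{2}{NL}\sum_l\mathrm{Re}[\mathbf b_l(\mathbf v)^H\mathbf b_l(\mathbf v')],\qquad 
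\mathbf v^T\mathbf F_\Sigma\mathbf v'=\frac{\mathrm{tr}[\mathring{\mathbf P}(\mathbf v)\mathring{\mathbf P}(\mathbf v')]}{N(N+1)}. \tag{2}
$$

For $a,b\ge0$, set $\omega(q)=aq+bq^2$, $\psi_0=h_0'/h_0$ and

$$
J(a,b)=E_0\{\omega(Q)\psi_0(Q)^2\}.
$$

If $h_0$ has no locally absolutely continuous version, we set $J(a,b)=\infty$ for $(a,b)\neq(0,0)$.

For i.i.d. data, the SSB formula of [1] reads $\bar{\mathbf I}=J(1,0)\mathbf F_\mu+J(0,1)\mathbf F_\Sigma$. Two positive semidefinite matrices can be diagonalized by one congruence. We therefore fix a basis $\mathbf v_1,\dots,\mathbf v_d$ such that

$$
\mathbf v_k^T\mathbf F_\mu\mathbf v_j=a_k\delta_{kj},\qquad \mathbf v_k^T\mathbf F_\Sigma\mathbf v_j=b_k\delta_{kj},\qquad \mathbf g_k=\mathbf G\mathbf v_k . \tag{3}
$$

Here and below, terms with $\mathbf g_k=\mathbf 0$ are omitted from sums. When finite, the bound of [1] is

$$
\mathrm{SCRB}=\sum_k\frac{\mathbf g_k\mathbf g_k^T}{L\,J(a_k,b_k)} . \tag{4}
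$$

In [1], this formula is derived with the normalization $E\{Q\}=N$, but by projecting on all functions of $Q$. It is therefore the first-order bound for unconstrained generators. The normalization adds a rank-one term to $\bar{\mathbf I}$ (see [8] and [9, Sec. II-C]), and is treated in Section V.

Let $\mathcal G_c$ be the set of smooth generators with compact support in $(0,\infty)$.

**Definition II.1.** An estimator $\hat{\boldsymbol\gamma}$ with $E_0\{\|\hat{\boldsymbol\gamma}\|^2\}<\infty$ is *locally unbiased over a class* $\mathcal G$ if, for each $h\in\mathcal G$,

$$
E_{\boldsymbol\theta,h}\{\hat{\boldsymbol\gamma}\}=\boldsymbol\gamma(\boldsymbol\theta)+o(\|\boldsymbol\theta-\boldsymbol\theta_0\|). \tag{5}
$$

Unless stated otherwise, $\mathcal G=\mathcal G_c$.

*Remark:* Unbiasedness near the true model is enough. Suppose that (5) holds for the generators $(1-\epsilon)h_0+\epsilon h$ for all small $\epsilon>0$. The expectation is a polynomial of degree at most $L$ in $\epsilon$. Its value at $\epsilon=1$ is therefore a fixed affine combination of its values at $L+1$ small values of $\epsilon$, and (5) holds for $h$.

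## III. The exact semiparametric Slepian-Bangs bound

The derivation has four steps:

- *A.* Define the radial operator and the coefficient $\beta_L$.
- *B.* Write Definition II.1 as a set of linear constraints.
- *C.* Evaluate the Gram matrix of these constraints.
- *D.* Obtain the bound and the estimator attaining it.

### A. The radial operator

Let $\mathcal H$ be the real Hilbert space $L^2(d\rho/h_0)$. Then $h_0$ is a unit vector and $\langle h_0,m\rangle=\int m\,d\rho$. For $(a,b)\ne(0,0)$, consider on the dense subspace $\mathcal D=C_c^\infty(0,\infty)$ the quadratic form

$$
\mathcal E(m)=\int\frac{\omega\,(m')^2}{h_0}\,d\rho . \tag{6}
$$

This form is closable, because $m_n\to0$ in $\mathcal H$ implies $m_n'\to0$ as distributions. Let $\mathcal F$ be the domain of its closure, with the form norm $(\|m\|^2+\mathcal E(m))^{1/2}$. The associated nonnegative self-adjoint operator [20] acts as

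$$
Hm=-h_0\,q^{1-N}\left(q^{N-1}\omega\,m'/h_0\right)' . \tag{7}
$$

Let $\Lambda,\Lambda_1,\Lambda_2,\dots$ be i.i.d. with law equal to the spectral measure of $H$ at $h_0$. Equivalently, $E\{e^{-t\Lambda}\}=\int m_t\,d\rho$, where $m_t=e^{-tH}h_0$. We define

$$
\beta_L(a,b)=E\left\{\frac1{\Lambda_1+\dots+\Lambda_L}\right\}=\int_0^\infty\left(\int m_t\,d\rho\right)^Ldt\ \in(0,\infty], \tag{8}
$$

and $\beta_L(0,0)=\infty$. Thus a single one-dimensional heat equation determines $\beta_L$ for all $L$. Note that $\beta_L(ca,cb)=\beta_L(a,b)/c$.

Let $\mathcal D_L$ be the span of $\{m^{\otimes L}:m\in\mathcal D\}$. By polarization, it is the symmetric part of the algebraic tensor power of $\mathcal D$. Put

$$
\mathcal E_L(M,M')=\sum_l\int\frac{\omega(q_l)\,\partial_lM\,\partial_lM'}{h_0^{\otimes L}}\,d\rho^{\otimes L},\qquad \mathcal E_L(M)=\mathcal E_L(M,M).
$$

This is the form of the operator $H_L=\sum_lH^{(l)}$ on $\mathcal H^{\otimes L}$, where $H^{(l)}$ acts on the $l$-th variable. We denote its form domain by $\mathcal F_L$.

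**Lemma III.1.** The space $\mathcal D_L$ is dense in the symmetric part of $\mathcal F_L$, and

$$
\beta_L(a,b)=\sup_{M\in\mathcal D_L}\{2\ell(M)-\mathcal E_L(M)\}=\sup_{M\in\mathcal D_L}\frac{\ell(M)^2}{\mathcal E_L(M)} . \tag{9}
$$

The suprema are unchanged if $M$ ranges over $\mathcal F_L$, or if $\mathcal D$ is replaced by another dense subspace of $\mathcal F$.

*Proof.* Let $\Pi_n$ be the spectral projection of $H$ on $[0,n]$. For $M\in\mathcal F_L$, we have $\Pi_n^{\otimes L}M\to M$ in form norm. On the range of $\Pi_n^{\otimes L}$, the form norm is equivalent to the Hilbert norm. Hence finite sums of products of elements of $\mathcal F$ are dense in $\mathcal F_L$. Each such product can be approximated, one factor at a time, by products of elements of any dense subspace of $\mathcal F$. Symmetrization preserves $\ell$ and increases neither the Hilbert norm nor $\mathcal E_L$. This proves the density statement and the invariance of the suprema.

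Now $\ell(M)=\langle h_0^{\otimes L},M\rangle$, and the spectral measure of $H_L$ at $h_0^{\otimes L}$ is the law of $S=\sum_l\Lambda_l$. The spectral theorem and the inequality $2xy-\lambda y^2\le x^2/\lambda$ give $2\ell(M)-\mathcal E_L(M)\le E\{1/S\}$. The choice $M=(H_L+\epsilon)^{-1}h_0^{\otimes L}$ gives a value of at least $E\{1/(S+\epsilon)\}$, and we let $\epsilon\downarrow0$. The second equality in (9) follows by optimizing the scale of $M$. ∎

### B. The unbiasedness constraints

Put $\boldsymbol\delta=\hat{\boldsymbol\gamma}-\boldsymbol\gamma(\boldsymbol\theta_0)$ and take $M\in\mathcal D_L$. For $\boldsymbol\theta$ near $\boldsymbol\theta_0$, the functions $p_{\boldsymbol\theta,M}$ are supported in a fixed compact set on which $p_0$ is bounded below. Hence $\int\boldsymbol\delta\,p_{\boldsymbol\theta,M}$ exists and can be differentiated under the integral sign. No regularity of the estimator is needed.

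The products $h^{\otimes L}$ with $h\in\mathcal G_c$ span $\mathcal D_L$. Indeed, given $m\in\mathcal D$, choose $h\in\mathcal G_c$ positive on the support of $m$. For small $\epsilon$, the function $h+\epsilon m$ is a multiple of an element of $\mathcal G_c$, and $m^{\otimes L}$ is the coefficient of $\epsilon^L$ in $(h+\epsilon m)^{\otimes L}$.

By linearity, Definition II.1 is therefore equivalent to

$$
E_0\{\boldsymbol\delta\,M/h_0^{\otimes L}\}=\mathbf 0,\qquad E_0\{\boldsymbol\delta\,\partial_{\mathbf v}p_{\boldsymbol\theta,M}/p_0\}=\ell(M)\mathbf G\mathbf v \tag{10}
$$

for all $M\in\mathcal D_L$ and all $\mathbf v$. Functions on $(0,\infty)^L$ are here evaluated at $(Q_1,\dots,Q_L)$.

Define

$$
Y_l(\mathbf v)=2\sqrt{Q_l}\,\mathrm{Re}[\mathbf u_l^H\mathbf b_l(\mathbf v)]+Q_l\,\mathbf u_l^H\mathring{\mathbf P}(\mathbf v)\mathbf u_l,\qquad 
s(\mathbf v,M)=-\sum_l\frac{\partial_lM}{h_0^{\otimes L}}\,Y_l(\mathbf v). \tag{11}
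$$

We have $\partial_{\mathbf v}Q_l=-Y_l-Q_l\,\mathrm{tr}(\mathbf P)/N$ and $\partial_{\mathbf v}\ln|\boldsymbol\Sigma|=\mathrm{tr}(\mathbf P)$. Consequently,

$$
\frac{\partial_{\mathbf v}p_{\boldsymbol\theta,M}}{p_0}=s(\mathbf v,M)+\frac{\mathrm{tr}\,\mathbf P(\mathbf v)}{N}\,\frac{\sum_lS_lM}{h_0^{\otimes L}},\qquad S_lM=-NM-q_l\partial_lM. \tag{12}
$$

The function $\sum_lS_lM$ belongs to $\mathcal D_L$, so the first condition in (10) removes the last term of (12). The constraints become

$$
E_0\{\boldsymbol\delta\,M/h_0^{\otimes L}\}=\mathbf 0,\qquad E_0\{\boldsymbol\delta\,s(\mathbf v_k,M)\}=\ell(M)\,\mathbf g_k, \tag{13}
$$

for $M\in\mathcal D_L$ and $k=1,\dots,d$.

### C. The Gram matrix

The moments of the uniform law on the sphere [2, Lemma 1] give $E_0\{Y_l\mid Q_l\}=0$ and

$$
E_0\{Y_l(\mathbf v)Y_l(\mathbf v')\mid Q_l\}=\frac{2Q_l}{N}\mathrm{Re}[\mathbf b_l(\mathbf v)^H\mathbf b_l(\mathbf v')]+Q_l^2\,\mathbf v^T\mathbf F_\Sigma\mathbf v'.
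$$

Given the radii, terms with different $l$ are uncorrelated. Since $M$ and $M'$ are symmetric, the integral $\int q_l\,\partial_lM\,\partial_lM'/h_0^{\otimes L}\,d\rho^{\otimes L}$ does not depend on $l$. The means therefore enter only through the average $\mathbf F_\mu$, even when they change from one snapshot to the next. By (3),

$$
E_0\{s(\mathbf v_k,M)\,s(\mathbf v_j,M')\}=\delta_{kj}\,\mathcal E_L(M,M'), \tag{14}
$$

where $\mathcal E_L$ is taken with $(a,b)=(a_k,b_k)$. In particular, $s(\mathbf v_k,\cdot)$ extends by continuity to the symmetric part of $\mathcal F_L$.

### D. The bound and the estimator attaining it

**Theorem III.1.** A locally unbiased estimator exists if and only if $\mathbf g_k=\mathbf 0$ whenever $\beta_L(a_k,b_k)=\infty$. In that case, every locally unbiased estimator satisfies

$$
\boxed{\;E_0\{\boldsymbol\delta\boldsymbol\delta^T\}\succeq\mathrm{ESB}:=\sum_k\beta_L(a_k,b_k)\,\mathbf g_k\mathbf g_k^T\;} \tag{15}
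$$

We call (15) the Exact Semiparametric Bound (ESB). Up to null sets, exactly one locally unbiased estimator attains it, namely

$$
\hat{\boldsymbol\gamma}^\star=\boldsymbol\gamma(\boldsymbol\theta_0)+\sum_k\mathbf g_kT_k,\qquad T_k=\lim_{R\to\infty}s\Big(\mathbf v_k,\int_0^Rm_t^{\otimes L}dt\Big). \tag{16}
$$

The limit is in $L^2(p_0)$, and $m_t$ is computed with $(a,b)=(a_k,b_k)$.

*Proof.* Write $\beta=\beta_L(a_k,b_k)$. Let $\mathcal S_k$ be the closure of $\{s(\mathbf v_k,M):M\in\mathcal D_L\}$ in $L^2(p_0)$. By (14), these spaces are mutually orthogonal.

By (13), (14) and the Cauchy-Schwarz inequality,

$$
\|\mathbf g_k\|^2\ell(M)^2\le E_0\{\|\boldsymbol\delta\|^2\}\,\mathcal E_L(M).
$$

If $\beta=\infty$, this and (9) force $\mathbf g_k=\mathbf 0$. The constraints with index $k$ then say that $\boldsymbol\delta\perp\mathcal S_k$.

If $\beta<\infty$, then by (9) the map $s(\mathbf v_k,M)\mapsto\ell(M)$ is a well-defined bounded functional on $\mathcal S_k$, of squared norm $\beta$. Let $T_k\in\mathcal S_k$ be its Riesz representer. The constraints with index $k$ say that the projection of $\boldsymbol\delta$ on $\mathcal S_k$ is $\mathbf g_kT_k$.

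Thus $\boldsymbol\delta=\sum_k\mathbf g_kT_k+\boldsymbol\delta^\perp$, with $\boldsymbol\delta^\perp$ orthogonal to every $\mathcal S_k$. It follows that

$$
E_0\{\boldsymbol\delta\boldsymbol\delta^T\}=\mathrm{ESB}+E_0\{\boldsymbol\delta^\perp(\boldsymbol\delta^\perp)^T\}.
$$

Each $T_k$ has zero conditional mean given the radii. The choice $\boldsymbol\delta^\perp=\mathbf 0$ therefore satisfies both conditions in (13). This proves existence, (15) and uniqueness.

Finally, $M_R=\int_0^Rm_t^{\otimes L}dt$ equals $f(H_L)h_0^{\otimes L}$, with $f(\lambda)=(1-e^{-R\lambda})/\lambda$. With $S=\sum_l\Lambda_l$, we obtain

$$
E_0\{(s(\mathbf v_k,M_R)-T_k)^2\}=\mathcal E_L(M_R)-2\ell(M_R)+\beta=E\{e^{-2RS}/S\}.
$$

This tends to zero by dominated convergence. ∎

## IV. Comparison with the SCRB

Fix $(a,b)\neq(0,0)$, and write $J=J(a,b)$ and $\beta_L=\beta_L(a,b)$. When $J<\infty$, define

$$
\xi=-q^{1-N}(q^{N-1}\omega\psi_0)'=-(Na+(N+1)bq)\psi_0-\omega\psi_0', \tag{17}
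$$

with derivatives in the sense of distributions. Then $\mathcal E(h_0,m)=\int\xi m\,d\rho$ for $m\in\mathcal D$.

**Theorem IV.1.**

1. We have $E\{\Lambda\}=J$ and
$$
\frac1J\le(L+1)\beta_{L+1}\le L\beta_L\le\frac1{N^2}E_0\left\{\frac{Q}{a+bQ}\right\}. \tag{18}
$$
In particular, $\mathrm{ESB}\succeq\mathrm{SCRB}$. If some $\beta_L$ is finite, then $L\beta_L\to1/J$.

2. Suppose that $h_0$ is bounded away from zero near the origin. Then the last inequality in (18) is an equality for $L=1$. Moreover, $L\beta_L>1/J$ for every $L$, unless $a>0$ and $\psi_0(q)=-c/(a+bq)$ for a constant $c$. In this exceptional case, $L\beta_L=1/J$ for every $L$.

3. Suppose that $J<\infty$, that $\xi$ is a function with $E_0\{\xi(Q)^2\}<\infty$, and that some $\beta_L$ is finite. Then
$$
\beta_L=\frac1{LJ}\left(1+\frac{\mathrm{Var}\,\xi(Q)}{LJ^2}+o(L^{-1})\right). \tag{19}
$$

The proof is in Appendix A. The exceptions in part 2 are the Gaussian law when $b=0$, and the $t$-distributions with $h_0\propto(a/b+q)^{-c/b}$ when $b>0$.

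Write $\kappa_L(a,b)=LJ\beta_L$ for the ratio between the two bounds. Consider the first problem studied in [1], the joint estimation of the mean and of the trace-constrained scatter matrix. The ESB multiplies the two blocks of the bound in [1] by $\kappa_L(1,0)$ and $\kappa_L(0,1)$, respectively. Under the hypothesis of part 2, the first factor exceeds one for all non-Gaussian data, and the second always exceeds one.

The upper end of (18) also has a simple meaning. For $(a,b)=(1,0)$ it gives the variance of the sample mean. For $(a,b)=(0,1)$ it gives the asymptotic variance of Tyler's estimator [2].

The next result shows that the correction in (19) is the true second-order term for exactly unbiased location estimators.

**Theorem IV.2.** Let $\boldsymbol\mu_l=\boldsymbol\mu\in\mathbb C^N$ be unknown and let $\boldsymbol\Sigma=\mathbf I_N$. Suppose that $E_0\{Q^4\}<\infty$, and that $\varphi(\mathbf x)=-\ln h_0(\|\mathbf x\|^2)$ is $C^4$ on $\mathbb R^{2N}$ with bounded derivatives of orders two to four. Let $V_L$ be the infimum of $E_0\{\|\hat{\boldsymbol\mu}-\boldsymbol\mu_0\|^2\}$ over estimators that are exactly unbiased for every $\boldsymbol\mu$ and every generator with $E\{\sqrt Q\}<\infty$. Then, with $(a,b)=(1,0)$,

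$$
N^2\beta_L\le V_L\le\frac{N^2}{LJ}\left(1+\frac{\mathrm{Var}\,\xi(Q)}{LJ^2}+O(L^{-3/2})\right). \tag{20}
$$

Hence $V_L=\mathrm{tr}(\mathrm{ESB})+o(L^{-2})$.

The proof is in Appendix B. The hypotheses hold, for example, for complex $t$-distributions with shape parameter $\lambda>4$.

## V. Restricted classes of density generators

### A. Generators constrained by $E\{Q\}=N$

Suppose that $E_0\{Q\}=N$ and $\varsigma^2=\mathrm{Var}(Q)<\infty$. Let $\bar{\mathcal G}_c$ be the set of generators in $\mathcal G_c$ with $E\{Q\}=N$. The first-order information in this model is $\bar{\mathbf I}+\mathbf F_s$ [8], [9], where

$$
\mathbf v^T\mathbf F_s\mathbf v'=\varsigma^{-2}\,\mathrm{tr}\,\mathbf P(\mathbf v)\,\mathrm{tr}\,\mathbf P(\mathbf v').
$$

The function $f_0=(q-N)h_0/\varsigma$ is a unit vector of $\mathcal H$ orthogonal to $h_0$. Put $\bar{\mathcal D}=\mathcal D\cap f_0^\perp$, and build $\bar{\mathcal D}_L$ from it as before. Let $K_l$ be the operator $m\mapsto\langle h_0,m\rangle f_0$ acting on the $l$-th variable, and set

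$$
\bar s(\mathbf v,M)=s(\mathbf v,M)+\frac{\mathrm{tr}\,\mathbf P(\mathbf v)}{\varsigma}\,\frac{\sum_lK_lM}{h_0^{\otimes L}} .
$$

**Theorem V.1.** Let $\mathbf e_1,\dots,\mathbf e_d$ be the canonical basis. Estimators that are locally unbiased over $\bar{\mathcal G}_c$ exist if and only if

$$
\mathbf x^T\bar{\mathbf R}\mathbf x:=\sup_{M_1,\dots,M_d\in\bar{\mathcal D}_L}\Big[2\sum_i[\mathbf G^T\mathbf x]_i\,\ell(M_i)-E_0\Big\{\Big(\sum_i\bar s(\mathbf e_i,M_i)\Big)^2\Big\}\Big] \tag{21}
$$

is finite for every $\mathbf x$. In that case, $\bar{\mathbf R}$ is their minimum MSE matrix, and the following hold.

1. If $J(1,1)<\infty$, then $\bar{\mathbf R}\succeq L^{-1}\mathbf G(\bar{\mathbf I}+\mathbf F_s)^\#\mathbf G^T$.

2. If the basis (3) also diagonalizes $\mathbf F_s$, with entries $c_k$, then
$$
\bar{\mathbf R}=\sum_k\bar\beta_L(a_k,b_k,c_k)\,\mathbf g_k\mathbf g_k^T .
$$
Here $\bar\beta_L(a,b,c)$ is defined as in (8) from the form $\mathcal E(m)+c\langle h_0,m\rangle^2$ on $\bar{\mathcal D}\subset f_0^\perp$. For $J<\infty$, we have $L\bar\beta_L>1/(J+c)$ unless $\xi$ is affine in $q$.

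A common basis exists if $d=1$, if $\mathbf F_\mu=\mathbf 0$, or if the mean and the scatter matrix share no parameter.

*Proof.* Any compact subset of $(0,\infty)$ lies in the positivity set of some $h\in\bar{\mathcal G}_c$. The argument of Section III-B therefore gives (10) for $M\in\bar{\mathcal D}_L$.

Fix $\zeta\in\mathcal D$ with $\langle f_0,\zeta\rangle=1$. The correction $m\mapsto m-\langle f_0,m\rangle\zeta$ shows that $\bar{\mathcal D}$ is dense in $f_0^\perp$ and in $\mathcal F\cap f_0^\perp$. The first condition in (10) thus extends to all symmetric elements of $(f_0^\perp)^{\otimes L}$.

For $m\in\bar{\mathcal D}$, integration by parts gives

$$
\langle f_0,-Nm-qm'\rangle=\varsigma^{-1}\int qm\,d\rho=N\varsigma^{-1}\langle h_0,m\rangle .
$$

Hence $\sum_l(S_l-N\varsigma^{-1}K_l)M$ is a symmetric element of $(f_0^\perp)^{\otimes L}$. By (12), the second condition in (10) becomes $E_0\{\boldsymbol\delta\,\bar s(\mathbf v,M)\}=\ell(M)\mathbf G\mathbf v$.

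The function $K_lM$ has the factor $f_0$ in the $l$-th variable and lies in $f_0^\perp$ in all the others. The $K_lM$ are therefore orthogonal to each other and to $\bar{\mathcal D}_L$. It follows that $\bar s$ is orthogonal to $\bar{\mathcal D}_L/h_0^{\otimes L}$. Also, its Gram form is that of $s$ plus $\mathbf v^T\mathbf F_s\mathbf v'\sum_l\langle K_lM,K_lM'\rangle$. The Riesz theorem on the closed span of the $\bar s$ now gives the existence criterion and (21).

For part 1, take $M_i=y_im^{\otimes L}$, let $m\to h_0$ in form norm, and maximize over $\mathbf y$. This is possible because $h_0\in\mathcal F$ by Appendix A.

For part 2, the proofs of Lemma III.1 and Theorem III.1 apply to the new form without change. Its spectral variable has mean $J+c$, and is degenerate only if $h_0$ is an eigenvector, with some eigenvalue $\lambda$. In that case $\int(\xi+c-\lambda)m\,d\rho=0$ on $\bar{\mathcal D}$, so $\xi+c-\lambda$ is a multiple of $q-N$. Jensen's inequality concludes the proof. ∎

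### B. Compound-Gaussian generators

Suppose that $h_0$ is a mixture of the Gaussian generators $(c/\pi)^Ne^{-cq}$. Then $h_0\ge Ce^{-c_0q}$ for some $c_0>0$. The following result is a finite-sample counterpart, for unconstrained generators, of [9, Result 2].

**Proposition V.2.** Theorem III.1 holds, with the same bound, when $\mathcal G_c$ is replaced by the finite mixtures of Gaussian generators with $c>c_0$.

*Proof.* Let $\mathcal D'$ be the span of $\{e^{-cq}:c>c_0\}$. Expanding in the mixing weights shows that the products $h^{\otimes L}$ span the symmetric tensors $M$ over $\mathcal D'$. Near $\boldsymbol\theta_0$, both $p_{\boldsymbol\theta,M}$ and its gradient are dominated by $Cp_0$. This gives (10).

For $m\in\mathcal D'$, both $m^2/h_0$ and $(m')^2/h_0$ are at most $Ce^{-c_0q}$. The cutoffs of Appendix A, constructed for the Gaussian generator, then show that $\mathcal D'\subset\mathcal F$.

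Suppose that $f\in\mathcal F$ is orthogonal to $\mathcal D'$ in the form inner product. Put $g_1=q^{N-1}f/h_0$ and $g_2=q^{N-1}\omega f'/h_0$. Then

$$
\int e^{-cq}g_1\,dq=c\int e^{-cq}g_2\,dq\qquad(c>c_0),
$$

and both integrals converge absolutely. By uniqueness of Laplace transforms, $g_2(q)=\int_0^qg_1$ almost everywhere. Integration by parts shows that $f$ is orthogonal to $\mathcal D$, so $f=0$.

Thus $\mathcal D'$ is dense in $\mathcal F$, and hence in $\mathcal H$. The first condition in (10) extends to $\sum_lS_lM$ by continuity, which gives (13). By Lemma III.1, the rest of the proof of Theorem III.1 is unchanged. ∎

## VI. Exact semiparametric bounds for array processing

Consider sources with directions $\boldsymbol\nu$ and steering matrix $\mathbf A$. Let $\mathbf D$ collect the derivatives of the steering vectors, and put $\mathbf Z=\mathbf D^H\Pi_{\mathbf A}^\perp\mathbf D$. We assume that the Gaussian Fisher information matrix is nonsingular.

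In the *stochastic* model, $\boldsymbol\mu_l=\mathbf 0$ and $\boldsymbol\Sigma=\mathbf A\boldsymbol\Gamma\mathbf A^H+\sigma^2\mathbf I_N$. Since $\mathbf F_\mu=\mathbf 0$, we have $\mathrm{ESB}=\beta_L(0,1)\mathbf G\mathbf F_\Sigma^\#\mathbf G^T$. The nuisance parameters include a direction with $\mathbf P=\mathbf I_N$. Minimizing over nuisance directions therefore gives the same value for $\mathrm{tr}(\mathring{\mathbf P}^2)$ as for the Gaussian information $\mathrm{tr}(\mathbf P^2)$. The Gaussian stochastic CRB [17] then yields

$$
\mathrm{ESB}(\boldsymbol\nu)=\frac{N(N+1)\sigma^2}{2}\,\beta_L(0,1)\left\{\mathrm{Re}\big[\mathbf Z\odot(\boldsymbol\Gamma\mathbf A^H\boldsymbol\Sigma^{-1}\mathbf A\boldsymbol\Gamma)^T\big]\right\}^{-1}. \tag{22}
$$

This is the semiparametric stochastic CRB of [1] multiplied by $\kappa_L(0,1)$.

In the *deterministic* model, $\boldsymbol\mu_l=\mathbf A\mathbf s_l$ with unknown $\mathbf s_l$, and $\boldsymbol\Sigma=\sigma^2\mathbf I_N$. This is the example mentioned in [1] for the open multiple-snapshot case. Now $\mathbf F_\Sigma=\mathbf 0$, and $LN\mathbf F_\mu$ is the Gaussian information on the mean parameters. With $\hat{\boldsymbol\Gamma}=L^{-1}\sum_l\mathbf s_l\mathbf s_l^H$, the Gaussian deterministic CRB [18] yields

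$$
\mathrm{ESB}(\boldsymbol\nu)=\frac{N\sigma^2}{2}\,\beta_L(1,0)\left\{\mathrm{Re}\big[\mathbf Z\odot\hat{\boldsymbol\Gamma}^T\big]\right\}^{-1}. \tag{23}
$$

In both models, rescaling the generator changes only nuisance parameters. Suppose that a DOA estimator is unbiased near $\boldsymbol\theta_0$ for all generators with $E\{Q\}=N$, the class containing $h_0$. It then satisfies the hypothesis of the remark in Section II, so (22) and (23) apply to it as well.

## VII. Closed-form examples

### A. Scatter parameters in Gaussian and generalized Gaussian data

Let $h_0\propto e^{-y}$ with $y=(q/q_0)^s$, and take $(a,b)=(0,1)$. Under $p_0$, the variable $y$ has a Gamma law with shape $\alpha=N/s$.

**Proposition VII.1.** We have $\Lambda=_d s^2(\alpha^2/4+X^2)$, where $X>0$ has pdf

$$
\frac{1}{2\pi\,\Gamma(\alpha)\Gamma(\alpha+1)^2}\left|\frac{\Gamma(\alpha/2+ix)^2\,\Gamma(\alpha/2+1+ix)}{\Gamma(2ix)}\right|^2 . \tag{24}
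$$

Moreover, $J=N(N+s)$ and, for every $L$,

$$
1+\frac{s}{NL}\le\kappa_L(0,1)\le1+\frac sN . \tag{25}
$$

*Proof.* Let $\chi$ be a smooth bump function equal to one near zero. Since $a=0$, the cutoffs $\chi(n^{-1}\ln q)$ show that every smooth $m\in\mathcal H$ with $\mathcal E(m)<\infty$ lies in $\mathcal F$. By (7),

$$
[s^{-2}H+k(\alpha+k)](y^kh_0)=(\alpha+k+1)\,y^{k+1}h_0 .
$$

Iterating and pairing with $h_0$ gives, with $(\alpha)_k$ the rising factorial,

$$
E\Big\{\prod_{j<k}\big(s^{-2}\Lambda+j(\alpha+j)\big)\Big\}=(\alpha)_k(\alpha+1)_k. \tag{26}
$$

For positive $r_1,r_2,r_3$, the continuous dual Hahn weight satisfies [19, Sec. 9.3]

$$
\frac1{2\pi}\int_0^\infty\left|\frac{\prod_{j}\Gamma(r_j+ix)}{\Gamma(2ix)}\right|^2dx=\Gamma(r_1+r_2)\Gamma(r_1+r_3)\Gamma(r_2+r_3).
$$

Taking $(r_1,r_2,r_3)=(\alpha/2+k,\alpha/2,\alpha/2+1)$ shows that the law defined by (24) also satisfies (26). By (26), $E\{\Lambda^k\}\le C^k(2k)!$, so Carleman's criterion for laws on $[0,\infty)$ identifies the two laws. The case $k=1$ gives $J$.

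The upper bound in (25) follows from (18). For the lower bound, use in (9) the function

$$
M=\int_1^R\big(h_0e^{-(c-1)y}\big)^{\otimes L}\,\frac{dc}c\ \in\mathcal F_L .
$$

As $R\to\infty$, we have $\ell(M)\to1/(L\alpha)$. Also $|q_l\partial_lM|/h_0^{\otimes L}\le sy_l/\sum_jy_j$. The second moments of the Dirichlet law then give $\mathcal E_L(M)\le s^2(\alpha+1)/(L\alpha+1)$, and (25) follows. ∎

For Gaussian data ($s=1$), the bound (22) thus exceeds the stochastic CRB by a factor of at least $1+1/(NL)$. For fixed $N$ and $L$, the ratio between the ESB and the SCRB is unbounded as $s\to\infty$.

### B. Complex $t$-distributed data

Let $h_0\propto(\lambda/\eta+q)^{-B}$ with $B=N+\lambda$, as in [1]. Then $y=(1+\eta Q/\lambda)^{-1}$ has the $\mathrm{Beta}(\lambda,N)$ law. By (17),

$$
\xi=\frac{\eta B}{\lambda}\,y(N-1+y)\ \text{ for }(a,b)=(1,0),\qquad \xi=B\,[N-y(N-1+y)]\ \text{ for }(a,b)=(0,1).
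$$

For $\lambda>1$, the Beta moments and (19) give $\kappa_L(1,0)=1+c_\mu/L+o(1/L)$ and $\kappa_L(0,1)=1+c_\Sigma/L+o(1/L)$, where

$$
c_\mu=\frac{(\lambda+1)(B+1)[N(B^2+3B+1)+1]}{\lambda NB(B+2)(B+3)}-1,\qquad c_\Sigma=\frac{\lambda^2}{(N+1)^2}\,c_\mu .
$$

For $N=8$ and $\lambda=2$, we obtain $c_\mu\approx0.387$ and $c_\Sigma\approx0.019$, while $\kappa_1(1,0)=20/11$ and $\kappa_1(0,1)=45/44$. The gain is thus modest for smooth generators and many snapshots.

With very heavy tails, the two bounds differ qualitatively. Take $m=\chi(q/R)h_0$, with a nonzero, nonnegative $\chi\in C_c^\infty(1,2)$. As $R\to\infty$, both $\int m\,d\rho$ and $\|m\|^2$ are of exact order $R^{-\lambda}$. For $(a,b)=(1,0)$, we also have $\mathcal E(m)=O(R^{-1-\lambda})$. By (9),

$$
\beta_L(1,0)\ge\frac{(\int m\,d\rho)^{2L}}{L\,\mathcal E(m)\,\|m\|^{2L-2}}\ge CR^{1-\lambda L}.
$$

Hence, if $\lambda L<1$, no locally unbiased estimator of the location has finite variance, although the SCRB is finite.

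## VIII. Conclusion

We have determined the minimum MSE of locally unbiased estimators in the semiparametric CES model, for every number of snapshots and for snapshot-dependent means. The resulting Slepian-Bangs formula depends on the generator through a spectral law, of which the SCRB retains only the mean. For location, exactly unbiased estimators attain the new bound to second order. Two questions remain open: the corresponding second-order statement for scatter parameters, and a closed form for (21) when no common diagonalizing basis exists.

## Appendix A: Proof of Theorem IV.1

*The identity $E\{\Lambda\}=J$.* By the spectral theorem, $E\{\Lambda\}<\infty$ if and only if $h_0\in\mathcal F$, and then $E\{\Lambda\}=\mathcal E(h_0)$. Elements of $\mathcal F$ are locally absolutely continuous and satisfy (6). It remains to show that $J<\infty$ implies $h_0\in\mathcal F$.

It suffices to find compactly supported Lipschitz cutoffs $0\le\chi_n\le1$, tending pointwise to one, with $E_0\{\omega(\chi_n')^2\}\to0$. Then $\chi_nh_0\to h_0$ in form norm, and each $\chi_nh_0$ is the limit of its mollifications.

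At infinity, let $\chi_n$ fall linearly on $[n,2n]$. There $\omega(\chi_n')^2$ is bounded uniformly in $n$, and the probability of the interval tends to zero.

Near the origin, use the coordinate $r(q)=\int_q^1dt/(t^{N-1}\omega(t))$, which tends to infinity as $q\to0$. The function $f=\sqrt{h_0}$ satisfies $\int_0^\infty(df/dr)^2dr\le CJ$, so $f^2\le C(1+r)$. Let $\chi_n$ fall linearly in $\ln r$ for $r\in[n,n^2]$. The contribution of this interval is

$$
C\int_n^{n^2}\frac{f^2}{(r\ln n)^2}\,dr=O(1/\ln n).
$$

*The inequalities (18).* Let $A_L=L^{-1}\sum_l\Lambda_l$, so that $L\beta_L=E\{1/A_L\}$. Jensen's inequality gives the first inequality. It also gives the second, because $A_{L+1}$ is the average of its leave-one-out means. For $m\in\mathcal D$, we have $\int m\,d\rho=-N^{-1}\int qm'\,d\rho$. The Cauchy-Schwarz inequality and (9) then give $\beta_1\le N^{-2}E_0\{Q^2/\omega(Q)\}$, which is the third.

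*The limit and part 3.* Suppose that $\beta_{L_0}<\infty$, and fix $0<c<J$. By independence,

$$
E\{A_L^{-1};A_L<c\}\le L\,\beta_{L_0}\Pr\Big(\sum_{l>L_0}\Lambda_l<cL\Big).
$$

This is exponentially small in $L$, by Chernoff's bound for nonnegative variables. On $\{A_L\ge c\}$, the law of large numbers and bounded convergence apply. Hence $L\beta_L\to1/J$.

Under the hypotheses of part 3, $Hh_0=\xi h_0$, so $\mathrm{Var}\,\Lambda=\mathrm{Var}\,\xi(Q)$. We have the identity

$$
L\beta_L=\frac1J+\frac1{J^2}E\left\{\frac{(A_L-J)^2}{A_L}\right\}.
$$

The event $\{A_L<c\}$ is again negligible. The variables $L(A_L-J)^2$ are uniformly integrable, since they converge in law and their mean equals that of the limit. Therefore $L\,E\{(A_L-J)^2/A_L\}\to\mathrm{Var}(\Lambda)/J$, which proves (19).

*Part 2.* If $\beta_1=\infty$, the last inequality in (18) is trivially an equality. Otherwise, the Riesz theorem gives $g\in L^2(\omega\,d\rho/h_0)$, of squared norm $\beta_1$, such that

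$$
\int\frac{\omega gm'}{h_0}\,d\rho=\frac1N\int qm'\,d\rho\qquad(m\in\mathcal D).
$$

Hence $g=h_0(q/N+k_0q^{1-N})/\omega$ for a constant $k_0$. Square integrability near the origin forces $k_0=0$, and so $\beta_1=N^{-2}E_0\{Q^2/\omega(Q)\}$.

If $J=\infty$, then $L\beta_L>1/J$ because $\beta_L>0$. If $J<\infty$, equality in Jensen's inequality holds exactly when $\Lambda$ is constant, that is, when $\xi=J$. Integrating (17) then gives

$$
\psi_0(q)=\frac{k_1q^{-N}-J/N}{a+bq}
$$

for a constant $k_1$. There are three cases.

- If $k_1>0$, then $\psi_0\ge C/q$ near the origin, so $h_0(q)\to0$, contrary to the hypothesis.
- If $k_1<0$, then $q^{N-1}\omega\psi_0^2h_0\ge Cq^{-N}$ near the origin, so $J=\infty$.
- If $k_1=0$, then $a>0$, since a pure power of $q$ is not a generator.

Conversely, if $a>0$ and $\psi_0=-c/(a+bq)$, then $J<\infty$ and $\xi=cN$ is constant. ∎

## Appendix B: Proof of Theorem IV.2

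Here $\mathbf F_\mu=(2/N)\mathbf I_{2N}$, so $\mathrm{tr}(\mathrm{ESB})=N^2\beta_L(1,0)$. The lower bound follows from Theorem III.1.

For the upper bound, view the snapshots as vectors $\mathbf x_l\in\mathbb R^n$ with $n=2N$, and take $\boldsymbol\mu_0=\mathbf 0$. Rotational symmetry and integration by parts give

$$
E_0\{\nabla^2\varphi\}=E_0\{\nabla\varphi\nabla\varphi^T\}=j\,\mathbf I_n,\qquad nj=4J .
$$

Direct differentiation gives $\Delta\varphi=4\xi$. Define

$$
\Phi(\mathbf y)=\mathbf y+\frac1{Lj}\sum_l\nabla\varphi(\mathbf x_l-\mathbf y),\qquad \mathbf W(\mathbf y)=-\nabla\Phi(\mathbf y)=\frac1{Lj}\sum_l\nabla^2\varphi(\mathbf x_l-\mathbf y)-\mathbf I_n .
$$

Let $\mathbf y_0$ be the sample mean, $\mathbf y_1=\Phi(\mathbf y_0)$ and $\mathbf y_2=\Phi(\mathbf y_1)$. With $\mathring{\mathbf W}$ the traceless part of $\mathbf W$, consider the estimator

$$
\mathbf T=\mathbf y_2+\mathring{\mathbf W}(\mathbf y_1)\,\mathbf y_1 .
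$$

Both $\mathbf T$ and its first derivatives grow at most linearly in the data.

*Unbiasedness.* Write $\mathbf x_l=\boldsymbol\mu+\boldsymbol\varepsilon_l$. The vectors $\mathbf y_k-\boldsymbol\mu$ and the matrix $\mathring{\mathbf W}(\mathbf y_1)$ depend only on the $\boldsymbol\varepsilon_l$, and are equivariant under orthogonal transformations. We have

$$
\mathbf T-\boldsymbol\mu=(\mathbf y_2-\boldsymbol\mu)+\mathring{\mathbf W}(\mathbf y_1)(\mathbf y_1-\boldsymbol\mu)+\mathring{\mathbf W}(\mathbf y_1)\boldsymbol\mu .
$$

The first two terms are odd in the $\boldsymbol\varepsilon_l$. The mean of $\mathring{\mathbf W}(\mathbf y_1)$ is traceless and commutes with every orthogonal matrix, so it vanishes. Hence $\mathbf T$ is unbiased for every generator with $E\{\sqrt Q\}<\infty$.

*Variance.* Put $\mathbf t=\Phi(\mathbf 0)$, which is the normalized score. Differentiating the unbiasedness identity and integrating by parts gives $E_0\{\mathbf T^T\mathbf t\}=n/(Lj)=E_0\{\|\mathbf t\|^2\}$. Therefore

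$$
E_0\{\|\mathbf T\|^2\}=\frac{N^2}{LJ}+E_0\{\|\mathbf T-\mathbf t\|^2\}. \tag{27}
$$

Let $\epsilon=L^{-1/2}$ and $\mathbf V=\nabla\mathbf W(\mathbf 0)$, which is centered by parity. The quantities $\mathbf y_0$, $\mathbf t$, $\mathbf W(\mathbf 0)$ and $\mathbf V$ are averages of centered i.i.d. terms with finite eighth moments. They are therefore $O(\epsilon)$ in $L^8$.

Since $\mathbf W$ and $\nabla\mathbf W$ are bounded, $\mathbf y_1=O(\epsilon)$ in $L^8$ and $\mathbf y_1-\mathbf t=O(\epsilon^2)$ in $L^4$. Taylor's formula gives

$$
\|\Phi(\mathbf y)-\mathbf t+\mathbf W(\mathbf 0)\mathbf y\|+\|(\mathring{\mathbf W}(\mathbf y)-\mathring{\mathbf W}(\mathbf 0))\mathbf y\|\le C\big(\|\mathbf V\|\,\|\mathbf y\|^2+\|\mathbf y\|^3\big).
$$

Put $w=\mathrm{tr}\,\mathbf W(\mathbf 0)/n$. By Hölder's inequality, in $L^2$,

$$
\mathbf T-\mathbf t=-w\,\mathbf y_1+O(\epsilon^3)=-w\,\mathbf t+O(\epsilon^3).
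$$

The summands of $w$ are even and those of $\mathbf t$ are odd, so they are uncorrelated. Expanding the fourth moment gives

$$
E_0\{w^2\|\mathbf t\|^2\}=E_0\{w^2\}\,E_0\{\|\mathbf t\|^2\}+O(L^{-3})=\frac{\mathrm{Var}\,\xi(Q)}{LJ^2}\cdot\frac{N^2}{LJ}+O(L^{-3}).
$$

Substituting in (27) proves (20). The last assertion follows from (19), which applies because $\xi$ is bounded and $\beta_1<\infty$. ∎
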